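# No shortcut to the support: screening the Lasso is as hard as solving it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening rules aim to discard inactive variables of the Lasso at a much lower cost than solving it. GAP SAFE rules discard all of them once a solver has made the duality gap small. We prove a converse. Consider any rule, safe or not, that separates inactive from active variables better than a blind guess by a fixed amount, on every instance with an inverse polynomial margin. Then polylogarithmically many calls to this rule, on instances of comparable size, solve any Lasso problem to high accuracy. Up to logarithmic factors, discarding 1% of the variables therefore has the same worst-case cost as discarding all inactive ones, and a fastest solver followed by one GAP SAFE test is an optimal screening rule. Without a margin assumption, we show that safely discarding a single variable takes $\Omega(n^\omega)$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. We also construct Lasso paths on which static rules, sequential rules and dynamic rules with few rounds discard nothing for almost all tuning parameters.

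## 1 Introduction

The Lasso (Tibshirani, 1996) with $n$ observations and $p$ variables always has a solution with at most $n$ nonzero coefficients. When $p$ is much larger than $n$, a solver spends most of its time on variables that end up at zero. Screening rules try to remove them early. A rule is *safe* if it never changes the solution (El Ghaoui et al., 2012). Existing rules fall into two families.

- The first family is cheap. It contains the static and sequential safe rules (El Ghaoui et al., 2012; Wang et al., 2013), and unsafe ones such as correlation screening (Fan & Lv, 2008) and strong rules (Tibshirani et al., 2012). They cost a few passes over the data, but nothing guarantees that they are informative on a given instance.
- The second family runs alongside a solver (Bonnefoy et al., 2015). Fercoq, Gramfort & Salmon (2015) showed that the duality gap gives safe regions that shrink to a point, so their GAP SAFE rules eventually discard everything outside the equicorrelation set. These rules have been extended and sharpened (Ndiaye et al., 2017; Yamada & Yamada, 2021). Their identification time is bounded through the convergence rate of the solver (Ndiaye et al., 2020), so the guarantee applies once the problem is nearly solved.

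Can one rule be both cheap and always informative? To our knowledge, earlier negative results concern particular tests. For example, Fercoq et al. (2015) show that two earlier sphere tests discard nothing when the tuning parameter is small.

A general answer has to deal with the freedom of the rule. It chooses which variables to discard, so the difficulty of deciding the status of a *given* variable says nothing about it. Applying it repeatedly does not give a solver either: it may be guaranteed to work only while $p\ge 1000n$, and if we pad the problem with dummy variables it may discard only those. An unsafe rule may also be wrong about many variables.

This paper has three contributions. 1) We turn any rule that beats a blind guess into a solver (Theorem 1), which shows that screening through the duality gap is optimal up to logarithmic factors. 2) We show that one safely discarded variable costs as much as a matrix product (Theorem 2). 3) We prove an unconditional lower bound on the number of rounds of a safe rule, which survives any preprocessing of the data (Theorem 3).

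The closest result in spirit that we know is by Bafna & Vyas (2021), who show that crude approximate solutions of linear systems are as hard to find as accurate ones. Our proofs borrow several ideas. The one-dimensional search is a form of probabilistic bisection (Horstein, 1963). Turning a weak predictor into a short list, and redrawing a block of coordinates to do so, follows Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Margins are obtained by random perturbation, as in Spielman & Teng (2003). Theorem 2 is in the line of Bürgisser et al. (1991) and uses a theorem of Andrews (2022). Theorem 3 combines the parametric method of Mulmuley (1999) with an exponentially long Lasso path; such paths were constructed by Mairal & Yu (2012).

Section 2 defines what it means for a rule to be informative. Section 3 proves the equivalence between screening and solving. Section 4 states the lower bounds, which are proved in the Appendix.

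### 1.1 Model and notation

Write $[d]=\{1,\dots,d\}$, and $\|\cdot\|$ for the Euclidean norm. The design is $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$ and the response is $y\in\mathbb R^n$. The Lasso minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$. Dividing $y$ and $\beta$ by $\lambda$ reduces to $\lambda=1$, which we assume except in Section 4.2. An *instance* is a pair $(X,y)$. Its primal and dual objectives are
$$P(\beta)=\tfrac12\|y-X\beta\|^2+\|\beta\|_1,\qquad D(\theta)=\tfrac12\|y\|^2-\tfrac12\|y-\theta\|^2 .$$
The dual feasible set is $\Delta_X=\{\theta:\|X^\top\theta\|_\infty\le1\}$, and the dual solution $\hat\theta$ is the projection of $y$ on $\Delta_X$. The duality gap is $G(\beta,\theta)=P(\beta)-D(\theta)$.

Costs count arithmetic operations and comparisons on real numbers. In Section 3, uniform and Gaussian draws have unit cost. The notation $\tilde O$ hides polylogarithmic factors.

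### 1.2 Optimality conditions

A pair $(\beta,\theta)$ is optimal if and only if
$$y=X\beta+\theta,\qquad\theta\in\Delta_X,\qquad x_j^\top\theta=\operatorname{sign}(\beta_j)\ \text{ whenever }\beta_j\ne0. \tag{1}$$
We use the following standard facts. The map $y\mapsto\hat\theta$ is 1-Lipschitz. Both $\|\hat\theta\|$ and $\|y-\hat\theta\|$ are at most $\|y\|$, and every solution has $\|\hat\beta\|_1\le\|y\|^2/2$. For $\theta\in\Delta_X$ and any $\beta$,
$$\tfrac12\|\theta-\hat\theta\|^2\le D(\hat\theta)-D(\theta)\le G(\beta,\theta). \tag{2}$$

The *slack* of variable $j$ is $1-|x_j^\top\hat\theta|$. A variable is *needed* if it is nonzero in every solution. Some solution is supported on linearly independent columns (Tibshirani, 2013). Hence, if each variable is needed or has positive slack, the solution is unique and has at most $n$ nonzero coefficients.

## 2 Screening rules

### 2.1 The edge of a rule

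A *rule* is an algorithm, possibly randomized, that maps an instance to a set $Z\subseteq[p]$ of discarded variables. It keeps no memory between calls. It is *safe* if some solution always vanishes on $Z$. We ask it to be informative only on instances where the support is unambiguous.

**Definition 1.** An instance is *$\delta$-separated* if $\|x_j\|\le1$ for all $j$, $\|y\|\le1/\delta$, at least one variable is needed, and every variable that is not needed has slack at least $\delta$. It is *separated* if this holds for some $\delta>0$. We then write $S$ for the support of its unique solution.

**Definition 2.** A rule has *edge $\alpha$* on a class of separated instances if, on each of them,
$$\mathbb E\left[\frac{|Z|}{p}-\frac{|Z\cap S|}{|S|}\right]\ge\alpha .$$

**Example 1.** Discarding a uniformly random set of given size has edge $0$. A safe rule that discards 1% of the variables has edge $0.01$. So does an unsafe rule that discards half of the variables, including 49% of the active ones.

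**Example 2.** The GAP SAFE sphere test discards $j$ when $|x_j^\top\theta|+r\|x_j\|<1$, where $\theta\in\Delta_X$ and $r=\sqrt{2G(\beta,\theta)}$. It is safe by (2). On a $\delta$-separated instance with $G(\beta,\theta)<\delta^2/8$, the left side is at most $1-\delta+2r<1$ for every $j\notin S$. The test then discards all inactive variables and has edge at least $1-n/p$.

### 2.2 Stable instances

Let $\hat\theta^{(-j)}$ be the dual solution after deleting column $j$, and put $\tau_j=|x_j^\top\hat\theta^{(-j)}|$. For $g\in(0,1/2]$, an instance is *$g$-stable* if $\|x_j\|\le1$ and $|\tau_j-1|\ge g$ for all $j$.

**Proposition 1.**

(a) *In a $g$-stable instance, each variable is needed or has slack at least $g$. The instance remains $g/2$-stable if $y$ moves by at most $g/2$.*

(b) *Suppose $\|x_j\|\le1$ for all $j$. Multiply the columns by independent factors $s_j$, uniform on $[1-\nu,1]$. The result is $g$-stable with probability at least $1-4pg/\nu$.*

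*Proof.* (a) If $\tau_j\le1$, then $\hat\theta^{(-j)}\in\Delta_X$. So it equals $\hat\theta$, and the slack is $1-\tau_j$. If some solution has $\beta_j=0$, then $\hat\theta^{(-j)}=\hat\theta$ by (1), so $\tau_j\le1$. Thus $\tau_j>1$ implies that $j$ is needed. Finally, $\tau_j$ is 1-Lipschitz in $y$.

(b) After rescaling, $\tau_j=s_ja_j$, where $a_j$ does not depend on $s_j$. The event $|s_ja_j-1|<g$ forces $a_j\ge1/2$, and confines $s_j$ to an interval of length $2g/a_j\le4g$. A union bound concludes. ∎

## 3 From screening to solving

### 3.1 A converse to the GAP SAFE rules

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N$ and $L\ge2$ be integers, and let $\alpha\in(0,1]$, $R\ge2$ and $\epsilon\in(0,1/2]$. Put*
$$\delta=(\epsilon/R)^{C}\,N^{-C\log(L/\alpha)}.$$
*Suppose a rule has edge $\alpha$ on the $\delta$-separated instances of size $N\times LN$.*

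*Take any instance with $n\le\alpha N/8$ rows, $p\le Ln$ columns of norm at most $1$, and $\|y\|\le R$. With probability at least $0.9$, one can compute $\beta$ and $\theta\in\Delta_X$ with $G(\beta,\theta)\le\epsilon$, using*
$$O\big(\alpha^{-4}\log^2N\,\log(1/\delta)\big)$$
*calls to the rule and $N^2\operatorname{poly}(L/\alpha,\log(1/\delta))$ other operations.*

The instance to be solved need not be separated or well conditioned. For fixed $L$ and $\alpha$, the margin $\delta$ is inverse polynomial in $N$ and $R/\epsilon$, and the extra work is nearly linear in the size of the data.

**Corollary 1.** *Fix an integer $L\ge2$, $\alpha\in(0,1/2)$ and $a\ge2$. The following statements are equivalent.*

(i) *For every $c\ge1$, some rule of cost $\tilde O(n^a)$ has edge $\alpha$ on the $n^{-c}$-separated instances of size $n\times Ln$.*

(ii) *For every $c\ge1$, some solver of expected cost $\tilde O(n^a)$ reaches gap $n^{-c}$ on all instances with $n$ rows, at most $cn$ columns of norm at most $1$, and $\|y\|\le n^c$.*

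(iii) *For every $c\ge1$, some safe rule discards all inactive variables of the $n^{-c}$-separated instances of size $n\times Ln$, at expected cost $\tilde O(n^a)$.*

*Proof.* For (i)⇒(ii), pad the instance to $\lceil cn\rceil$ rows, apply Theorem 1 with $N=O(n)$, and repeat until the computed gap is small enough. Example 2 gives (ii)⇒(iii). For (iii)⇒(i), stop the rule after a large constant times its expected cost, and return $\emptyset$ if it has not finished. By Markov's inequality, the edge can be made at least $\alpha$, since $\alpha<1/2\le1-1/L$. ∎

**Remark 1.** For a square invertible $X$, one has $\|y-X\beta\|\le\sqrt n\|X^{-1}\|+\sqrt{2G(\beta,\theta)}$. After scaling $y$ up, (ii) therefore includes solving linear systems with polynomial condition number. A rule with constant edge that costs polylogarithmically many passes would solve all such systems in $\tilde O(n^2)$ operations.

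The rest of this section proves Theorem 1.

### 3.2 Probe variables

We first add variables whose activity reveals information about $\hat\theta$, while barely changing it.

Let $f_{k\ell}(\theta)=d_{k\ell}^\top\theta+b_{k\ell}$ be affine functions, for $k\in[K]$ and $\ell\in[L]$, and let $y_0\in[3,6]$. The *bordered instance* has $K$ more rows than $(X,y)$. Its columns and its response are
$$\binom{x_j}{0},\qquad\frac1{2-b_{k\ell}}\binom{d_{k\ell}}{e_k},\qquad\text{and}\qquad\binom{y}{y_0\mathbf 1},$$
where $e_k$ is the $k$-th basis vector of $\mathbb R^K$. The new columns are called *probes*. Those with the same $k$ form a *group*.

**Proposition 2.** *Assume $|b_{k\ell}|\le1/4$ and $\|d_{k\ell}\|\le\gamma\le1/(4\|y\|+24K)$. Then the probes have norm at most $1$. Let $(\theta',t)$ be the dual solution of the bordered instance, and put $F_k=\max_\ell f_{k\ell}(\theta')$.*

(a) *Probe $(k,\ell)$ has slack $(F_k-f_{k\ell}(\theta'))/(2-b_{k\ell})$. If $F_k$ is attained by a single $\ell$, that probe is needed.*

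(b) *Let $\beta$ be the coefficients of the original variables in any solution. Then $(\beta,\theta')$ is optimal for an instance $(X,y')$ with $\|y'-y\|\le5K\gamma$. In particular $\|\theta'-\hat\theta\|\le5K\gamma$.*

*Proof.* The bound on the norms is immediate. Since $\|\theta'\|\le\|y\|+6K$, we have $|d_{k\ell}^\top\theta'|\le1/4$ and $|f_{k\ell}(\theta')|\le1/2$. Given $\theta'$, the constraints on $t_k$ are
$$-2+b_{k\ell}-d_{k\ell}^\top\theta'\le t_k\le2-f_{k\ell}(\theta'),\qquad\ell\in[L].$$
The lower bounds are negative, and the upper bounds lie in $[3/2,5/2]$. The feasible value closest to $y_0$ is therefore $t_k=2-F_k$. The correlation of probe $(k,\ell)$ with the dual solution is
$$1-\frac{F_k-f_{k\ell}(\theta')}{2-b_{k\ell}}>0 .$$
This gives the slack, and shows that the probe coefficients $\mu_{k\ell}$ of any solution are nonnegative. The $k$-th new row of (1) reads
$$\sum_\ell\frac{\mu_{k\ell}}{2-b_{k\ell}}=y_0-t_k\in[1/2,\,9/2].$$
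So each group contains a nonzero coefficient, which proves (a). For (b), put $y'=y-\sum_{k,\ell}\mu_{k\ell}d_{k\ell}/(2-b_{k\ell})$. Then $(\beta,\theta')$ satisfies (1) for $(X,y')$, and $\|y'-y\|\le5K\gamma$. ∎

### 3.3 Reading linear forms of the dual solution

Until the end of Section 3, the rule is that of Theorem 1. Let $m$ be the largest power of two not exceeding $\alpha N/2$, and put $K=N-m$. Then $2n\le m\le K$. An instance of size $m\times Lm$, bordered with $K$ groups of $L$ probes, has size $N\times LN$.

**Proposition 3.** *Let $(X,y)$ be $g$-stable of size $m\times Lm$, with $\|y\|\le R$. Let $h\in(0,1]$, and assume*
$$\delta\le10^{-6}\,\alpha^2gh^2/(L^3N^5R). \tag{3}$$
*There is a procedure that takes independent standard Gaussian vectors $u_1,\dots,u_K\in\mathbb R^m$, makes $O(\alpha^{-2}\log(NR/h))$ calls to the rule, and returns sets $\mathcal T_1,\dots,\mathcal T_K$ of at most $L$ numbers each. For every $k$,*
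$$\mathbb P\big(\operatorname{dist}(u_k^\top\hat\theta,\mathcal T_k)\le h\big)\ge\alpha/16 .$$

*Proof.* If some $\|u_k\|$ exceeds $N$, return empty sets. This has probability at most $1/4$, because $\mathbb E\sum_k\|u_k\|^2=Km\le N^2/4$. Now fix vectors of norm at most $N$. Put $z_k=u_k^\top\hat\theta$, so that $|z_k|\le NR$, and set
$$M=2NR,\qquad\eta=\frac{\alpha}{16},\qquad\kappa=\frac{\alpha h}{64LN},\qquad\gamma_0=\frac{g\kappa}{30LN^3R}.$$

*The procedure.* For each $k$, maintain a probability density $\pi_k$ on $[-M,M]$, initially uniform. Perform $T=\lceil\eta^{-2}\log(M/h)\rceil$ iterations of the following steps.

1. Compute the quantiles $q_{k1}<\dots<q_{k,L-1}$ that cut $[-M,M]$ into $L$ intervals of equal $\pi_k$-mass.
2. Draw $\xi$ uniformly in $[0,h/2]$. Call the rule on the instance bordered with $y_0=3$ and
$$f_{k\ell}(\theta)=\gamma_0\sum_{i<\ell}\big(u_k^\top\theta-q_{ki}-\xi\big).$$
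Let $Z_k\subseteq[L]$ index the discarded probes of group $k$.
3. Multiply $\pi_k$ on its $\ell$-th interval by $1+\eta\,(|Z_k|/L-\mathbb 1_{\ell\in Z_k})$. This preserves the total mass.

Finally, choose an iteration uniformly at random and return its quantiles as the sets $\mathcal T_k$.

*The rule has an edge on the probes.* In a given iteration, define
$$\ell_k=1+\#\{i:q_{ki}+\xi<z_k\},\qquad\psi_k=|Z_k|/L-\mathbb 1_{\ell_k\in Z_k}\in[-1,1].$$
Call the iteration *regular* if $|z_k-q_{ki}-\xi|\ge\kappa$ for all $k$ and $i$. Given the past, it fails to be regular with probability at most $4KL\kappa/h\le\alpha/16$.

Proposition 2 applies with $\gamma=\gamma_0LN$, and $5K\gamma\le\min(g/2,\kappa/(2N))$. By Propositions 1(a) and 2(b), each original variable is needed or has slack at least $g/2$. Moreover $|u_k^\top\theta'-z_k|\le\kappa/2$. Since
$$f_{k,\ell+1}(\theta')-f_{k\ell}(\theta')=\gamma_0(u_k^\top\theta'-q_{k\ell}-\xi),$$
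in a regular iteration $f_{k\ell_k}(\theta')$ exceeds the other values in its group by at least $\gamma_0\kappa/2$. So probe $(k,\ell_k)$ is needed, and the others have slack at least $\gamma_0\kappa/6$. By (3), the bordered instance is $\delta$-separated.

Its support has at most $N$ elements and contains the probes $(k,\ell_k)$. Also $|Z|\le Lm+\sum_k|Z_k|$. Definition 2 gives
$$\alpha\le\frac mN+\frac1N\sum_k\mathbb E\,\psi_k .$$
Thus $\bar\psi=\frac1K\sum_k\psi_k$ has conditional expectation at least $\alpha/2$ in a regular iteration. Including the other iterations,
$$\mathbb E\,\bar\psi\ge(1-\alpha/16)\,\alpha/2-\alpha/16\ge3\alpha/8 .$$

*An edge forces quantiles to approach $z_k$.* Say that an iteration *hits* $k$ if some $q_{ki}$ is within $h$ of $z_k$. Let $\Phi_k$ be the logarithm of the $\pi_k$-mass of the window $[z_k-h,z_k+h]$. It starts at $-\log(M/h)$ and never exceeds $0$.

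Without a hit, the window lies in the interval of index $\ell_k$, so its mass is multiplied by $1+\eta\psi_k$. With a hit, its mass is multiplied by at least $1-\eta$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the increment of $\Phi_k$ is always at least
$$\eta\psi_k-\eta^2-2\eta\,\mathbb 1_{\text{hit}} .$$
Let $\bar p$ be the probability of a hit, averaged over $k$ and over the iterations. Summing the increments gives
$$\log(M/h)\ge\eta T\,(3\alpha/8-\eta-2\bar p).$$
By the choice of $T$, we get $\bar p\ge(3\alpha/8-2\eta)/2=\alpha/8$.

The success probability, averaged over $k$, is therefore at least $\frac34\cdot\frac\alpha8\ge\frac\alpha{16}$. To make it the same for every $k$, assign the vectors $u_k$ to the groups by a uniformly random permutation. ∎

### 3.4 Assembling the dual solution

Proposition 3 succeeds with small probability, on directions that the rule can select, and gives no sign of its success. We nevertheless recover $\hat\theta$, one block of coordinates at a time.

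**Proposition 4.** *Let $(X,y)$ be $g$-stable, with at most $m$ rows, at most $Lm$ columns, and $\|y\|\le R$. Let $\zeta\in(0,1)$, and put*
$$h=(\zeta/R)^2N^{-C_1\log(L/\alpha)}$$
*for a large absolute constant $C_1$. Assume (3). With probability at least $0.98$, one can compute $\theta\in\Delta_X$ with $D(\hat\theta)-D(\theta)\le\zeta^2/2$, using $O(\alpha^{-4}\log^2N\log(NR/h))$ calls. By (2), $\|\theta-\hat\theta\|\le\zeta$.*

*Proof.* Pad the instance with zeros to size $m\times Lm$. It remains $g$-stable. Put
$$\rho=(\alpha/16)^2,\qquad J=\lceil32\rho^{-1}\log(100m)\rceil,\qquad\Lambda=8L^2/\rho .$$

*Step 1: trials.* Let $B_1,\dots,B_K$ be disjoint subsets of $[m]$, some possibly empty. A *trial* draws $u_1,\dots,u_K$, and obtains $u_k'$ from $u_k$ by redrawing the coordinates in $B_k$. It runs Proposition 3 independently on both families, and returns
$$w_k=u_k-u_k',\qquad\mathcal D_k=\{t-t':t\in\mathcal T_k,\ t'\in\mathcal T_k'\}.$$
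The vector $w_k$ is supported on $B_k$, where its entries are independent $\mathcal N(0,2)$ variables. Also $|\mathcal D_k|\le L^2$.

Given all the coordinates that are not redrawn, the two runs are independent and identically distributed. By Jensen's inequality, both succeed for index $k$ with probability at least $\rho$. Hence
$$\mathbb P\big(\operatorname{dist}(w_k^\top\hat\theta,\mathcal D_k)\le2h\big)\ge\rho. \tag{4}$$
This event may depend on $w_k$, so we combine it with other events only through union bounds.

*Step 2: single coordinates.* Run $J$ trials with $B_k=\{k\}$ for $k\in[m]$. For coordinate $k$, collect the numbers $t/w_k$ with $t\in\mathcal D_k$, viewing $w_k$ as a scalar. We have $\mathbb P(|w_k|<\rho/2)\le\rho/2$. By (4), each trial yields a number within $4h/\rho$ of $\hat\theta_k$ with probability at least $\rho/2$. We obtain a list of at most $JL^2$ numbers, which contains such a number except with probability $\exp(-\rho J/2)$.

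*Step 3: shortening a list.* Let $B$ be one of the blocks. Let $V\subset\mathbb R^B$ have at most $Q$ elements, one of which, $v^*$, is within a known distance $e\ge h$ of $\hat\theta_B$. Put $a=4/\rho$ and $r=16Q^2/\rho^2$, and run $J$ fresh trials. Write $(w,\mathcal D)$ for the output of a trial on block $B$.

Declare a trial *void* if there are $v,v'\in V$ with $\|v-v'\|>re$ and $|w^\top(v-v')|\le2ae$. A trial that is not void *votes* for each $v\in V$ with $\operatorname{dist}(w^\top v,\mathcal D)\le ae$. Among the elements with at least $\rho J/8$ votes, let $V'$ be a maximal subset whose pairwise distances exceed $re$.

In a trial that is not void, each element of $\mathcal D$ accounts for at most one vote in $V'$. Hence $|V'|\rho J/8\le JL^2$, that is, $|V'|\le\Lambda$.

By the bound on the Gaussian density, a given pair makes a trial void with probability at most $2a/r$. So a trial is void with probability at most $aQ^2/r=\rho/4$. By Chebyshev's inequality,
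$$\mathbb P\big(|w^\top(v^*-\hat\theta_B)|>2e/\sqrt\rho\big)\le\rho/2 .$$
Since $2h+2e/\sqrt\rho\le ae$, inequality (4) shows that each trial votes for $v^*$ with probability at least $\rho/4$. By Chernoff's bound, $v^*$ has at least $\rho J/8$ votes except with probability $\exp(-\rho J/32)$. When it does, $V'$ contains a point within $(r+1)e$ of $\hat\theta_B$.

*Step 4: merging.* Merge the blocks in pairs along a complete binary tree with $m$ leaves. At each node, concatenate the two lists in all possible ways, and shorten the result by Step 3. The blocks of one level are disjoint, so they share the same $J$ trials. In total there are $J(1+\log_2m)$ trials, which gives the stated number of calls. The failure probability is at most $2m\exp(-\rho J/32)\le0.02$.

Each level multiplies the error by $\sqrt2(r+1)$. We can take $Q=(JL^2)^2$ at the first level and $Q=\Lambda^2$ afterwards. Since $\Lambda$ and $1/\rho$ are $(L/\alpha)^{O(1)}$, the root list has at most $\Lambda$ vectors, one of which is within
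$$e=h\,N^{O(\log(L/\alpha))}$$
of $\hat\theta$. For $C_1$ large enough, $e\le\zeta^2/(8R^2)$.

*Step 5: selection.* For each $v$ in the root list, compute the feasible point $\theta_v=v/\max(1,\|X^\top v\|_\infty)$. Return the one with the largest dual objective. If $\|v-\hat\theta\|\le e$, then $\|X^\top v\|_\infty\le1+e$, so $\|\theta_v-\hat\theta\|\le e+e(R+1)\le2Re$. Hence
$$D(\hat\theta)-D(\theta_v)\le2R^2e+2R^2e^2\le\zeta^2/2 .\qquad∎$$

### 3.5 Closing the gap

*Proof of Theorem 1.* Put $\nu=c\,\epsilon/R^4$ for a small absolute constant $c$, and $g=\nu/(400p)$.

*A dual point.* Rescale the columns as in Proposition 1(b). With probability at least $0.99$, the design $X'=X\operatorname{diag}(s)$ gives a $g$-stable instance. Let $P'$ be its primal objective, $\hat\beta'$ its solution and $P'_*$ its optimal value. Proposition 4 with $\zeta=g/3$ gives $\theta\in\Delta_{X'}$ with $D(\theta)\ge P'_*-\nu$. It also gives the support of $\hat\beta'$, namely
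$$S=\{j:|x_j'^\top\theta|>1-g/2\},\qquad|S|\le n .$$

*A primal point.* We make the coefficients visible in a dual solution, through the usual rewriting of the Elastic Net as a Lasso. Take the response $(y,0)$ and the columns $(1-\nu)(x_j',\nu e_j)$ for $j\in S$, where $e_j\in\mathbb R^S$. This instance has at most $2n\le m$ rows, and columns of norm at most $1$.

Rescale it by Proposition 1(b). Its columns become $s_j'(x_j',\nu e_j)$ with $s_j'\in[(1-\nu)^2,1]$. In the variables $w_j=s_j'\beta_j$, its objective is
$$\tilde P(w)=\tfrac12\|y-X'_Sw\|^2+\tfrac{\nu^2}2\|w\|^2+\sum_{j\in S}|w_j|/s_j'\ \ge\ P'(w).$$
Since $\|\hat\beta'\|_1\le R^2/2$, its minimizer $\hat w$ satisfies
$$P'(\hat w)\le\tilde P(\hat\beta'_S)\le P'_*+O(\nu R^4).$$
By (1), the last block of its dual solution is $-\nu\hat w$. Proposition 4 with $\zeta=\nu^2/\sqrt n$ thus gives $w$ with $\|w-\hat w\|_1\le\nu$. As $\|y-X'_S\hat w\|\le R$, we get $P'(w)\le P'_*+O(\nu R^4)$.

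*Back to $X$.* Put $\beta_j=s_jw_j$ on $S$ and $\beta_j=0$ elsewhere. Then $P(\beta)\le P'(w)$. The point $(1-\nu)\theta$ lies in $\Delta_X$. Since $D$ is concave, $D(0)=0$ and $D\le R^2/2$,
$$D((1-\nu)\theta)\ge D(\theta)-\nu R^2/2 .$$
So the gap is $O(\nu R^4)\le\epsilon$, with probability at least $1-2(0.01+0.02)$.

Condition (3) holds in both uses of Proposition 4 when $C$ is large enough. It remains to count the other operations. Writing one bordered instance takes $O(LN^2)$ operations, and each density has at most $TL$ pieces. All lists have size $\operatorname{poly}(L/\alpha,\log N)$, and Step 5 takes at most $\Lambda$ matrix-vector products. This gives the stated bound. ∎

## 4 Lower bounds

Theorem 1 compares screening with solving. When no margin is assumed, probes also give direct lower bounds, even for a single discarded variable.

### 4.1 One variable costs a matrix product

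An *arithmetic rule of cost $T$* is a probability distribution over countably many computation trees. Each tree reads $(X,y)$, performs at most $T$ operations among $+,-,\times,/$ and sign tests, and returns a set $Z$. It may use arbitrary real constants. Sphere and dome tests are of this form, since their square roots can be removed by squaring.

**Theorem 2.** *Let $\omega$ be the exponent of matrix multiplication over $\mathbb R$.*

(a) *Let $p>n$. Suppose a safe arithmetic rule discards at least one variable, with probability at least $1/2$, on every separated instance of size $n\times p$. Then its cost is at least $\frac1{18}\lfloor(n-1)/4\rfloor^\omega$.*

(b) *Let $m<n$ and $L\ge2$. Suppose an arithmetic rule has edge $\alpha>m/n$ on the separated instances of size $n\times Ln$. Then its cost is at least $\frac1{18}\lfloor m/4\rfloor^\omega$.*

*Proof.* The idea is to place the thresholds of all probes infinitesimally close together. A rule must then detect when a determinant vanishes. The details are in Appendix A.1. ∎

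**Remark 2.** A safe rule of cost $\tilde O(np)$ that always discards one variable when $p=1000n$ would imply $\omega=2$. For comparison, interior point methods solve problems of this shape to high accuracy in roughly matrix multiplication time (Lee et al., 2019).

### 4.2 Static, sequential and dynamic rules

We now fix $(X,y)$ and let $\lambda$ vary. A rule becomes a map $\lambda\mapsto Z(\lambda)$, which may depend on $(X,y)$ in any way.

**Theorem 3.** *For all $p>n\ge4$, there are $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ with the following properties.*

(a) *For every $\lambda\in[1,2]$, at least $p-n$ variables have positive slack.*

(b) *Suppose $Z(\lambda)$ is safe for every $\lambda\in[1,2]$, and is piecewise constant with at most $B$ breakpoints. Then $Z(\lambda)=\emptyset$ outside a set of measure at most $32B\,2^{-n}$.*

*Proof.* The original variables extract the binary digits of $1/\lambda$, and the probes read the remainder. Every variable is then needed somewhere in each short dyadic interval. The details are in Appendix A.2. ∎

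To apply this, define a *round of width $W$* as the computation of at most $W$ new numbers. Each is a ratio of polynomials of degree at most $W$ in $\lambda$ and the numbers from earlier rounds, or the sign of such a ratio. The coefficients may be arbitrary functions of $(X,y)$. The output $Z$ is determined by the computed signs. To cover sequential rules, we cut $[1,2]$ into $\Gamma$ intervals and allow a different program on each. That program may contain the exact solutions at all the cut points.

**Corollary 2.** *On the data of Theorem 3, a safe rule with $\Gamma$ intervals and $H$ rounds of width $W$ discards nothing, outside a set of tuning parameters of measure at most*
$$32\,\Gamma\,(2W)^{H(H+1)}\,2^{-n}.$$

The proof is in Appendix A.3. If $W$ is polynomial in $n$ and $\Gamma\le2^{n/2}$, then $\Omega(\sqrt{n/\log n})$ rounds are required to discard anything for a constant fraction of the tuning parameters.

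**Remark 3.** The usual static and sequential tests take a constant number of rounds, of width polynomial in $n$ and $p$. So does an iteration of proximal gradient descent, accelerated or not, followed by a GAP SAFE test. A pass of cyclic coordinate descent consists of $p$ successive updates, so the corollary gives no useful bound for that solver.

## 5 Conclusion

A small duality gap is enough to screen the Lasso, and we have shown that any guaranteed ability to screen is enough to make the gap small. At a fixed aspect ratio and inverse polynomial accuracy, beating a blind guess, identifying the whole support and solving the problem have the same cost up to logarithmic factors. Giving up safety does not change this.

These are worst-case statements, and they are compatible with large gains on particular data. Theorems 2 and 3 use very small margins, and the bound of Theorem 2 exceeds the size of the data only if $\omega>2$. Theorem 1 loses a polynomial between margin and accuracy, so it does not determine the best power of $1/\delta$ for first-order methods. Its probes are also dense. We leave open whether a reduction can preserve both the margin and the sparsity of the design.

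## References

Andrews, R. On matrix multiplication and polynomial identity testing. *FOCS*, 2022. arXiv:2208.01078.

Bafna, M. and Vyas, N. Optimal fine-grained hardness of approximation of linear equations. *ICALP*, 2021.

Bini, D. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 1980.

Bonnefoy, A., Emiya, V., Ralaivola, L., and Gribonval, R. Dynamic screening: accelerating first-order algorithms for the Lasso and Group-Lasso. *IEEE Trans. Signal Process.*, 2015.

Bürgisser, P., Karpinski, M., and Lickteig, T. Some computational problems of linear algebra as hard as matrix multiplication. *Comput. Complexity*, 1991.

El Ghaoui, L., Viallon, V., and Rabbani, T. Safe feature elimination in sparse supervised learning. *Pacific J. Optim.*, 2012.

Fan, J. and Lv, J. Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B*, 2008.

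Fercoq, O., Gramfort, A., and Salmon, J. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.

Goldreich, O. and Levin, L. A. A hard-core predicate for all one-way functions. *STOC*, 1989.

Horstein, M. Sequential transmission using noiseless feedback. *IEEE Trans. Inform. Theory*, 1963.

Kushilevitz, E. and Mansour, Y. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

Lee, Y. T., Song, Z., and Zhang, Q. Solving empirical risk minimization in the current matrix multiplication time. *COLT*, 2019.

Mairal, J. and Yu, B. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

Mulmuley, K. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 1999.

Ndiaye, E., Fercoq, O., Gramfort, A., and Salmon, J. Gap Safe screening rules for sparsity enforcing penalties. *JMLR*, 2017.

Ndiaye, E., Fercoq, O., and Salmon, J. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.

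Spielman, D. A. and Teng, S.-H. Smoothed analysis of interior-point algorithms: termination. arXiv:cs/0301019, 2003.

Tibshirani, R. Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. B*, 1996.

Tibshirani, R., Bien, J., Friedman, J., Hastie, T., Simon, N., Taylor, J., and Tibshirani, R. J. Strong rules for discarding predictors in lasso-type problems. *J. Roy. Statist. Soc. B*, 2012.

Tibshirani, R. J. The lasso problem and uniqueness. *Electron. J. Stat.*, 2013.

Wang, J., Zhou, J., Wonka, P., and Ye, J. Lasso screening rules via dual polytope projection. *NIPS*, 2013.

Yamada, H. and Yamada, M. Dynamic Sasvi: strong safe screening for norm-regularized least squares. *NeurIPS*, 2021.

## A Supplementary materials

### A.1 Proof of Theorem 2

A real polynomial $\phi_0$ has *border multiplicative complexity* at most $s$ if a circuit over $\mathbb R(\eta)$ with $s$ multiplication gates computes $\phi_0+\eta\phi_1$, where $\phi_1$ is a polynomial in the variables and in $\eta$. Additions and multiplications by scalars are free. We use the following result.

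> **Theorem** (Andrews, 2022, Section 3). Every nonzero polynomial multiple of the determinant of an $m\times m$ matrix of variables has border multiplicative complexity at least $\frac16\underline R(\lfloor m/4\rfloor)$. Here $\underline R(k)$ is the border rank of $k\times k$ matrix multiplication.

We also use $\underline R(k)\ge k^\omega$ (Bini, 1980). Consider a rule of cost $T<\frac1{18}\lfloor m/4\rfloor^\omega$. In particular $m\ge4$.

*The instances.* Take the design $A/2$, with $A\in\mathbb R^{m\times m}$ close to the identity, and the response $y=4\cdot\mathbf 1$. For $\|y'-y\|\le1$, put
$$\theta=2A^{-\top}\mathbf 1,\qquad\beta=2A^{-1}(y'-\theta).$$
All entries of $\beta$ are positive when $A$ lies in a small neighborhood $\mathcal U$ of the identity. By (1), this pair is optimal for $(A/2,y')$, and $\theta$ does not depend on $y'$.

Border the instance with $y_0=3$ and $K$ identical groups
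$$f_{k\ell}(\theta)=\gamma_0\big(\ell(\theta_1-2)-\ell^2\eta\big),\qquad\ell\in[L].$$
Here $\eta\in(0,1]$, and $\gamma_0>0$ is a fixed number, small enough that Proposition 2 applies with $5K\gamma\le1$. If $\theta_1=2(1+\ell^*\eta)$ with $\ell^*\in[L]$, then
$$f_{k\ell}(\theta)=\gamma_0\eta\big((\ell^*)^2-(\ell-\ell^*)^2\big).$$
In that case the instance is separated. Its support consists of the $m$ original variables and the $K$ probes $(k,\ell^*)$.

Note that $\theta_1=2$ if and only if $\chi(A)=0$, where
$$\chi(A)=\det(A-e_1\mathbf 1^\top)=\det(A)\,(1-\mathbf 1^\top A^{-1}e_1).$$

*The tested polynomials.* Remove divisions by storing numerators and denominators separately. This takes at most three multiplications per operation. On our instances, the path followed in a tree is then determined by the signs of finitely many polynomials $\phi\in\mathbb R(\eta)[A]$. Each is computed with at most $3T$ multiplications.

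If $\phi\ne0$, multiply it by an element of $\mathbb R(\eta)$ that is positive for small $\eta>0$, to bring it to the form $\phi_0(A)+\eta\phi_1(A,\eta)$ with $\phi_0\ne0$. Then $\phi_0$ has border multiplicative complexity at most $3T$. Shifting the variables by $e_1\mathbf 1^\top$ is free, so Andrews' theorem shows that $\chi$ does not divide $\phi_0$.

*A generic point of $\{\chi=0\}$.* Write $\chi=\chi_1A_{11}+\chi_0$, where $\chi_0$ and $\chi_1$ do not involve $A_{11}$. At the identity, $\chi=0$ and $\chi_1=1$. So near the identity, $\{\chi=0\}$ is the graph $A_{11}=-\chi_0/\chi_1$.

Suppose $\phi_0$ vanished identically on this graph. Division in the variable $A_{11}$ would show that $\chi$ divides $\chi_1^k\phi_0$ for some $k$. This is impossible, because $\chi$ is irreducible and divides neither $\chi_1$ nor $\phi_0$. Hence each $\phi_0$ restricts to a nonzero rational function on the graph, and vanishes only on a null subset of it. There are countably many such polynomials over all the trees. So some $A_0\in\mathcal U$ has $\chi(A_0)=0$ and $\phi_0(A_0)\ne0$ for all of them.

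*Indistinguishable instances.* For $\ell^*\in[L]$, take $A=A_0/(1+\ell^*\eta)$. Then $\theta_1=2(1+\ell^*\eta)$. As $\eta\to0$, the sign of each nonzero $\phi$ becomes that of $\phi_0(A_0)$, whatever $\ell^*$ is. So each tree returns the same set on these $L$ instances once $\eta$ is small enough. The probability of the trees for which this holds tends to $1$.

For (a), take $m=n-1$, $K=1$ and $L=p-m$. Each variable is needed in at least one of the $L$ instances. A safe tree with a common output must therefore return $\emptyset$. So the probability of discarding anything tends to $0$, a contradiction.

For (b), take $K=n-m$, and add $m(L-1)$ zero columns to reach $Ln$ columns. Each support has $n$ elements. Suppose a common output $Z$ contains $z$ probes. Then $|Z|\le Lm+z$, and the average of $|Z\cap S|$ over the $L$ instances is at least $z/L$. The average of $|Z|/(Ln)-|Z\cap S|/n$ is thus at most $m/n$. Letting $\eta\to0$ contradicts $\alpha>m/n$. ∎

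### A.2 Proof of Theorem 3

Put $m=n-2$, $L=p-m$ and $s=1/\lambda\in[1/2,1]$. The problem at $\lambda$ has the same supports and slacks as the instance $(X,sy)$.

*Test points.* Let $\varphi(x)=2x-\operatorname{sign}(x)$. A *cell* is an open dyadic interval of length $2^{1-m}$ inside $[1/2,1]$. On each cell, the iterates $\varphi^0(s),\dots,\varphi^{m-1}(s)$ do not vanish, and $\varphi^m$ is an affine bijection onto $(-1,1)$.

Put $w_\ell=\ell/(L+1)$ for $\ell\in[L]$. Each cell contains, for each $\ell$, one *test point* $s$ with $\varphi^m(s)=w_\ell$. There are finitely many test points. Choose $M$ such that $M|\varphi^{k-1}(s)|\ge2$ for all of them and all $k\in[m]$.

*The original variables.* For $c=(c_0,\dots,c_m)$, define the linear forms $z_1=c_0$ and $z_{k+1}=2z_k-c_k$. For a small $\eta>0$, put
$$\theta_0=c_0,\qquad\theta_k=\eta^k(c_k-Mz_k),\quad k\in[m].$$
This change of variables is triangular and invertible. Hence $c_k=x_k^\top\theta$ for linearly independent vectors $x_1,\dots,x_m\in\mathbb R^{m+1}$. Take these as columns, with response $se_0$. The dual problem is to minimize
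$$Q(c)=\tfrac12(c_0-s)^2+\tfrac12\sum_{k=1}^m\eta^{2k}(c_k-Mz_k)^2$$
subject to $|c_k|\le1$ for $k\in[m]$.

At a test point $s$, set $c_k=\sigma_k:=\operatorname{sign}\varphi^{k-1}(s)$ for $k\in[m]$, and minimize over $c_0$. As $\eta\to0$, we get $c_0=s+O(\eta^2)$, and so $z_k=\varphi^{k-1}(s)+O(\eta^2)$ for $k\le m+1$. Put
$$\beta_k=-\frac{\partial Q}{\partial c_k}=\eta^{2k}\big(Mz_k-\sigma_k+O(\eta^2)\big).$$
For small $\eta$, this number is nonzero and has sign $\sigma_k$. The chain rule gives $se_0-\theta=\sum_k\beta_kx_k$, so (1) holds.

Fix $\eta$ so small that, at every test point, this is true and $z_{m+1}$ is strictly closer to the corresponding $w_\ell$ than to any other. The columns are independent, so the solution is unique and continuous in the response. Both properties therefore persist under small changes of the response.

*The probes.* Add one group, with
$$f_\ell(\theta)=\gamma_0\big(2w_\ell\,z_{m+1}(\theta)-w_\ell^2\big),$$
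and take $y=(e_0,6)$. The design now has size $n\times p$, and the last entry of $sy$ lies in $[3,6]$. For small $\gamma_0>0$, Proposition 2 applies for every $s\in[1/2,1]$. The maximizers of $f_\ell$ are the indices of the points $w_\ell$ nearest to $z_{m+1}$. There are at most two, so at most $m+2=n$ variables have zero slack. This proves (a).

Decrease $\gamma_0$ if necessary. By Proposition 2, at the test point of index $\ell$ in any cell, probe $\ell$ and all the original variables are needed. Hence a set that is safe throughout a cell is empty. At most $B$ cells contain a breakpoint, and each corresponds to an interval of tuning parameters of length at most $4\cdot2^{1-m}=32\cdot2^{-n}$. This proves (b). ∎

### A.3 Proof of Corollary 2

Consider an open interval on which the program is fixed and all signs from the first $i$ rounds are constant. On it, $\lambda$ and all computed numbers are rational functions of $\lambda$ with a common denominator. Let $d_i$ bound the degrees of the numerators and of the denominator, with $d_0=1$.

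Each ratio formed in the next round has numerator and denominator of degree at most $Wd_i$. Taking a common denominator again gives $d_{i+1}\le2W^2d_i$. The new signs change only at roots of these numerators and denominators, so at no more than $2W^2d_i\le(2W^2)^{i+1}$ points.

Round $i+1$ thus multiplies the number of intervals by at most $(2W)^{2(i+1)}$. After $H$ rounds there are at most $\Gamma(2W)^{H(H+1)}$ breakpoints, and Theorem 3(b) applies. ∎
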